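# Minimax Density Estimation Under Radial Symmetry About Several Centers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This study asks whether the dimensionality reduction due to radial symmetry survives when radial densities with different centers and unrelated unknown shapes are mixed. We determine the order of the pointwise minimax squared risk for recovering the weighted components from $N$ observations. The number $k\ge2$ of components is fixed and known, and they lie in a Sobolev ball of order $\alpha>d/2$ on $\mathbb R^d$, $d\ge2$. For known centers, the risk is the single-center rate plus $N^{-d/m}$. Here $m$ is the least degree in which polynomials with the mean value property at the centers interpolate arbitrary values there. A fixed, sufficiently large bound on the $p$th moment changes the second term to $N^{-2(d+p)/(2m+p)}$. For unknown separated centers in a sufficiently large ball, and without a moment bound, the single-center rate has $N/\log N$ in place of $N$, and the second term becomes $N^{-d/(2k-1)}$. If every component keeps a fixed amount of mass near its center, one estimator attains the known-center rate at each fixed configuration in this set.

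**INDEX TERMS** Hankel transform, harmonic polynomials, minimax risk, nonparametric mixtures, radial symmetry.

## I. INTRODUCTION

Bak and Koo [1] showed that a radial density on $\mathbb R^2$ with Sobolev smoothness $\alpha>1$ can be estimated at the univariate rate $N^{-(2\alpha-1)/(2\alpha)}$, except at its center. Their motivating examples include electron densities and geospatial data. Such data often have several centers: a molecule has several nuclei, and animals disperse from several nests. Each source may have its own radial profile, and an observation does not reveal its source. This leads to the density

$$g_{c,f}(x)=\sum_{j=1}^k f_j(x-c_j),\quad x\in\mathbb R^d, \tag{1}$$

where $f_1,\dots,f_k$ are unknown nonnegative radial functions with total mass one. Can the components be estimated as accurately as a single radial density?

The answer depends on the algebraic position of the centers. We attach an integer $m$ to the configuration $c$, called its mean value degree. For known centers, $d\ge2$, and a Sobolev class of order $\alpha>d/2$, the pointwise minimax risk is the single-center rate plus $N^{-d/m}$. In the plane, $m=\lfloor k/2\rfloor$ for almost every configuration, whereas $m=k-1$ for collinear centers. The second term comes from diffuse parts of the components, whose mass can be exchanged among the centers almost invisibly. We also find its exact dependence on a moment bound.

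We then let the centers be unknown but bounded and separated, and impose no moment bound. Both terms deteriorate: the first by a logarithmic factor, and the second to $N^{-d/(2k-1)}$. For example, take five components in the plane, $\alpha=2$, and a nonzero radius. The minimax risk is of order $N^{-3/4}$ for generic known centers, $N^{-1/2}$ for collinear known centers, and $N^{-2/9}$ for unknown centers. Finally, if each component has a fixed amount of mass near its center, the known-center rate can be attained at each fixed configuration without knowledge of $c$ or $m$.

Our main tool is the restriction of the Fourier transform to spheres. On each sphere, (1) is a linear model with $k$ coefficients. This model is well conditioned at high frequencies, which preserves the dimensionality reduction. It degenerates at low frequencies, and $m$ measures the degeneracy.

Section II reviews related work, and Section III introduces the mean value degree. Sections IV and V treat known and unknown centers, respectively. Section VI discusses the scope of the results. All proofs are given in the Appendix.

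## II. OVERVIEW OF THE LITERATURE

The case $k=1$, $d=2$ is treated in [1]. Location mixtures of one unknown symmetric density on the line were studied in [2], [3], and [4]. Reference [5] gives identifiability conditions for elliptical mixtures with parametric families of generators. When the shapes are unrelated and nonparametric, recovery can be much harder. For two Gaussian convolutions with disjointly supported mixing measures, [6] proves that superpolynomially many observations are needed. For parametric mixtures, the worst-case rate for the mixing measure is $N^{-1/(4k-2)}$; see [7] and [8]. We use their moment matching idea in one part of Theorem 4. We know of no earlier minimax rates for the components of (1).

Decompositions into spherical atoms are familiar in chemistry; see [9] for a mathematical account. In particular, the least squares atoms of Stewart [10], [11] solve the population version of the linear system used in Section IV. Its matrix is nonsingular by [12]. Small eigenvalues of flat kernel matrices are related to polynomial interpolation in [13]. For our Bessel kernel, whose spectral measure lies on a sphere, a smaller space of polynomials is the relevant one. The method of combining pairwise linear estimators in Section V comes from estimation over unions of convex sets [14], [15].

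## III. PRELIMINARIES

Throughout, $d\ge2$, $k\ge2$, $\alpha>d/2$, and $Q>0$ are fixed. Let $\sigma$ be the uniform probability measure on the unit sphere. The norms of $L_2(\mathbb R^d)$ and $L_2(\sigma)$ are $\|\cdot\|$ and $\|\cdot\|_\sigma$. Put $e_z(\theta)=e^{i\langle\theta,z\rangle}$ and define $J$ by

$$J(|z|)=\int e_z\,d\sigma .$$

For $d=2$, this is the Bessel function of order zero. The function $z\mapsto J(|z|)$ and each of its derivatives are $O((1+|z|)^{-(d-1)/2})$; see [16, Ch. VIII].

Let $\mathcal Fg(\gamma)=\int g(x)e^{i\langle\gamma,x\rangle}dx$. For a radial function $f_j$, the value $\Phi_j(\rho)=\mathcal Ff_j(\rho\theta)$ is real and independent of the unit vector $\theta$. With $\kappa$ equal to $(2\pi)^{-d}$ times the area of the unit sphere,

$$f_j(x)=\kappa\int_0^\infty\Phi_j(\rho)J(\rho|x|)\rho^{d-1}d\rho,\qquad \|\Delta^{\alpha/2}f_j\|^2=\kappa\int_0^\infty\Phi_j(\rho)^2\rho^{2\alpha+d-1}d\rho .$$

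We consider the class

$$\mathcal S_0=\Big\{f=(f_1,\dots,f_k): f_j\ge0\text{ is radial},\ \sum_j\int f_j=1,\ \max_j\|\Delta^{\alpha/2}f_j\|\le Q\Big\}.$$

The mixing weights are absorbed in the $f_j$ and may be arbitrarily small or zero. For $p>0$, let $\mathcal S_p$ be the subclass on which $\sum_j\int|x|^pf_j(x)dx\le R$.

We observe independent variables $X_1,\dots,X_N$ with density (1), where the $c_j$ are distinct. The target is the vector $f(x_0)\in\mathbb R^k$ at a fixed point $x_0$. Write

$$r_0=|x_0|,\qquad \nu=\begin{cases}1,&x_0\ne0,\\ d,&x_0=0.\end{cases}$$

We call $N^{-(2\alpha-\nu)/(2\alpha)}$ the single-center rate. For $d=2$, it is the rate found in [1].

For $a\in\mathbb C^k$, let $A_{c,\rho}a=\sum_ja_je_{\rho c_j}$. With $\Phi=(\Phi_1,\dots,\Phi_k)$, the model gives

$$\mathcal Fg_{c,f}(\rho\,\cdot)=A_{c,\rho}\Phi(\rho). \tag{2}$$

The Gram matrix of $A_{c,\rho}$ is $G_c(\rho)=[J(\rho|c_j-c_l|)]_{j,l}$.

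Let $V_n(c)$ be the space of real polynomials $P$ of degree at most $n$ such that

$$\int P(c_j+s\theta)\,d\sigma(\theta)=P(c_j),\quad s>0,\ j=1,\dots,k .$$

By Pizzetti's formula, the left side is $\sum_{l\ge0}b_ls^{2l}\Delta^lP(c_j)$ with $b_0=1$ and all $b_l>0$. The condition is therefore equivalent to $\Delta^lP(c_j)=0$ for all $j$ and all $l\ge1$.

*Definition 1:* The *mean value degree* $m=m(c)$ is the least $n$ for which $P\mapsto(P(c_1),\dots,P(c_k))$ maps $V_n(c)$ onto $\mathbb R^k$.

*Proposition 1: Let $n_0$ be the least $n$ such that the harmonic polynomials of degree at most $n$ on $\mathbb R^d$ form a space of dimension at least $k$.*

1. *We have $n_0\le m(c)\le k-1$, and $m(c)=n_0$ for almost every $c$.*
2. *If the centers are collinear, then $m(c)=k-1$.*
3. *If $c_2,\dots,c_k$ form a spherical $t$-design on a sphere centered at $c_1$, then $m(c)\ge t+1$.*

Here a $t$-design is a finite set on which every polynomial of degree at most $t$ has the same average as on the sphere. We have $n_0=\lfloor k/2\rfloor$ for $d=2$ and $n_0=\lceil\sqrt k\rceil-1$ for $d=3$. In the plane, a regular polygon together with its center has $m=k-1$, the same as a collinear configuration.

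Harmonic polynomials alone do not determine $m$. On the hyperbola $(x,y)=(t,1/t)$, those of degree at most four span the seven functions $1,t^{\pm1},t^{\pm3},t^2-t^{-2},t^4+t^{-4}$. The polynomial $(x^2+y^2)(xy-3)$ has Laplacian $12(xy-1)$, so it belongs to $V_4(c)$ for all centers on the hyperbola. It supplies an eighth function, $t^2+t^{-2}$. Thus eight generic points on this curve have $m\le4$, although harmonic interpolation there requires degree at least five.

Below, $M$ and $C$ denote positive constants whose values may change. They do not depend on $N$, $f$, or $\rho$. They may depend on $x_0$, on the parameters of the classes, and on $c$ when $c$ is fixed.

*Proposition 2: For each configuration $c$, all $a\in\mathbb C^k$, and all $\rho>0$,*

$$|a|\le M\min(1,\rho)^{-m}\,\|A_{c,\rho}a\|_\sigma .$$

## IV. MINIMAX ESTIMATION WITH KNOWN CENTERS

Let $\widehat Z(\rho)$ be the vector of radial empirical characteristic functions about the centers,

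$$\widehat Z_j(\rho)=\frac1N\sum_{n=1}^NJ(\rho|X_n-c_j|).$$

Equation (2) gives $\mathbb E\widehat Z(\rho)=G_c(\rho)\Phi(\rho)$. We therefore define

$$\hat f(x_0)=\kappa\int_0^\infty K(\rho)J(\rho r_0)\,G_c(\rho)^{-1}\widehat Z(\rho)\,\rho^{d-1}d\rho .$$

The window $K$ must remove low frequencies as well as high ones. We take

$$K(\rho)=\mathbf 1_{[\tau,1/h]}(\rho)+\zeta(\rho/\tau),$$

where $\zeta$ is a fixed bounded real function supported on $[1,2]$ with

$$\int_1^2\zeta(s)s^n\,ds=\frac1{n+1}\quad\text{for all integers } n\ne-1 \text{ in }[-m,d+p]. \tag{3}$$

Such a function exists because the powers $s^n$ are linearly independent. The positive powers in (3) reduce the bias, and the negative powers reduce the variance.

*Theorem 1: Fix $c$ and $p\ge0$. Choose $h=N^{-1/(2\alpha)}$ and $\tau=N^{-1/(2m+p)}$. Then, for sufficiently large $N$,*

$$\sup_{f\in\mathcal S_p}\mathbb E|\hat f(x_0)-f(x_0)|^2\le M\Big(N^{-\frac{2\alpha-\nu}{2\alpha}}+N^{-\frac{2(d+p)}{2m+p}}\Big).$$

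Both terms are necessary for every configuration. To prove this for the second term, we turn the failure of interpolation in degree $m-1$ into radial perturbations whose translates nearly cancel.

*Theorem 2: Fix $c$ and $p\ge0$. If $p>0$, assume that $R\ge R_0$, where $R_0$ depends only on $d,\alpha,Q,p$. Then, for sufficiently large $N$,*

$$\inf_T\sup_{f\in\mathcal S_p}\mathbb E|T-f(x_0)|^2\ge M^{-1}\Big(N^{-\frac{2\alpha-\nu}{2\alpha}}+N^{-\frac{2(d+p)}{2m+p}}\Big),$$

*where $T$ ranges over all estimators.*

Without a moment bound, the single-center rate thus holds exactly when $m\le2\alpha d/(2\alpha-\nu)$. On the classes of Theorem 2, it holds for every $\alpha>d/2$ exactly when $p\ge2(m-d)$.

## V. MINIMAX ESTIMATION WITH UNKNOWN CENTERS

In this section $p=0$. Fix $\delta>0$ and $D\ge k\delta$, and suppose that $c$ belongs to

$$\mathcal C=\{c:\ |c_j|\le D\text{ for all }j,\ \ |c_j-c_l|\ge\delta\text{ for }j\ne l\}.$$

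The labels are now arbitrary, so we use the loss

$$\ell(T,f)=\min_\pi\sum_j|T_{\pi(j)}-f_j(x_0)|^2=|T^\downarrow-f(x_0)^\downarrow|^2 .$$

Here $\pi$ ranges over permutations, and $\downarrow$ sorts a vector in decreasing order.

### A. CASE 1: ARBITRARY COMPONENTS

Given $c,c'\in\mathcal C$, call $c_j$ and $c'_l$ *paired* if $|c_j-c'_l|<\delta/2$. Each center has at most one partner. Extend this pairing to a permutation $\pi$. Let $u_{j,\rho}$ be the linear combination of the functions $J(\rho|\cdot-z|)$, with $z$ ranging over the distinct points of $c$ and $c'$, that satisfies

$$u_{j,\rho}(c_l)=u_{j,\rho}(c'_{\pi(l)})=\mathbf 1\{j=l\},\quad l=1,\dots,k. \tag{4}$$

It exists and is unique by Proposition 2. Define $S(c,c')\in\mathbb R^k$ by

$$S_j(c,c')=\frac\kappa N\sum_{n=1}^N\int_\tau^{1/h}J(\rho r_0)u_{j,\rho}(X_n)\rho^{d-1}d\rho .$$

This statistic estimates $f(x_0)$, up to order, if either $c$ or $c'$ is the true configuration. Take an $N^{-2}$-net $\mathcal C_N\subset\mathcal C$ with $O(N^{2dk})$ elements, and put

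$$\widehat T_j=\min_{c\in\mathcal C_N}\max_{c'\in\mathcal C_N}S(c,c')^\downarrow_j .$$

*Theorem 3: Choose $h=(\log N/N)^{1/(2\alpha)}$ and $\tau=N^{-1/(4k-2)}$. Then, for sufficiently large $N$,*

$$\sup_{c\in\mathcal C,\,f\in\mathcal S_0}\mathbb E\,\ell(\widehat T,f)\le M\bigg[\Big(\frac{\log N}N\Big)^{\frac{2\alpha-\nu}{2\alpha}}+N^{-\frac d{2k-1}}\bigg].$$

*Theorem 4: For sufficiently large $N$,*

$$\inf_T\sup_{c\in\mathcal C,\,f\in\mathcal S_0}\mathbb E\,\ell(T,f)\ge M^{-1}\bigg[\Big(\frac{\log N}N\Big)^{\frac{2\alpha-\nu}{2\alpha}}+N^{-\frac d{2k-1}}\bigg].$$

The logarithm is the cost of searching for a faint component against the background of another one.

### B. CASE 2: EVERY COMPONENT HAS MASS NEAR ITS CENTER

For $\eta>0$, let $\mathcal S_0(\eta)$ consist of the $f\in\mathcal S_0$ such that $\int_{|x|\le1/\eta}f_j\ge\eta$ for every $j$. The components may still have arbitrarily diffuse tails.

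Split the sample into two halves, with empirical characteristic functions $\widehat\Psi_1$ and $\widehat\Psi_2$. Let $\hat c$ be a measurable minimizer, over the compact set $\mathcal C$, of the continuous function

$$c\mapsto\int_0^\infty\min_{a\in\mathbb R^k}\|\widehat\Psi_1(\rho\,\cdot)-A_{c,\rho}a\|_\sigma^2\,e^{-\rho}d\rho .$$

Let $\widetilde\Phi(\rho)$ minimize $\|\widehat\Psi_2(\rho\,\cdot)-A_{\hat c,\rho}a\|_\sigma$ over $a\in[-1,1]^k$ if $\rho\le1$, and over $a\in\mathbb R^k$ if $\rho>1$. Define

$$\tilde f(x_0)=\kappa\int_0^{1/h}J(\rho r_0)\widetilde\Phi(\rho)\rho^{d-1}d\rho .$$

This estimator does not use $c$, $m(c)$, or $\eta$.

*Theorem 5: Choose $h=N^{-1/(2\alpha)}$. For each fixed $c\in\mathcal C$ and $\eta>0$, and sufficiently large $N$,*

$$\sup_{f\in\mathcal S_0(\eta)}\mathbb E\,\ell(\tilde f(x_0),f)\le M\Big(N^{-\frac{2\alpha-\nu}{2\alpha}}+N^{-\frac d{m(c)}}\Big).$$

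*If $\eta$ is small enough in terms of $d,k,\alpha,Q$, no estimator has a better rate on this class, even if it knows $c$.*

## VI. DISCUSSION

With several known centers, the high-frequency part of the problem behaves as it does for one radial density, including the singularity at the center found in [1]. The new difficulty lies at low frequencies, where the configuration affects the rate only through its mean value degree. This difficulty is caused by the tails of the components, and $2(m-d)$ moments remove it when $m>d$.

The constants in Theorems 1, 2, and 5 depend on $c$. Since $m(c)$ jumps at special configurations, the transition near such configurations is not described here. We have also not determined the rate for unknown centers under a moment bound, or allowed an unknown $k$. The estimator in Theorem 3 serves to establish the rate and is not intended for practical computation.

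## APPENDIX: PROOFS

### A. PROOFS OF PROPOSITIONS 1 AND 2

*Lemma 1: Let $z_1,\dots,z_n$ be distinct points. Let $v_j$ be nonzero vectors for $j$ in a subset $I$ of the indices.*

1. *The functions $e_{z_j}$, $j\le n$, and $\langle\theta,v_j\rangle e_{z_j}$, $j\in I$, are linearly independent on the sphere.*
2. *A real harmonic polynomial $P$ of degree at most $n+|I|-1$ can be chosen with arbitrary real values of $P(z_j)$, $j\le n$, and $\partial_{v_j}P(z_j)$, $j\in I$.*

*Proof:* Choose orthonormal vectors $u,u'$ such that $\omega(x)=\langle x,u\rangle+i\langle x,u'\rangle$ separates the $z_j$ and does not vanish at any $v_j$. For the second statement, take $P=\operatorname{Re}H(\omega(x))$, where $H$ is a Hermite interpolation polynomial in one complex variable.

For the first, restrict to $\theta=u\cos t+u'\sin t$ and put $w=e^{it}$. Then $2\langle\theta,x\rangle=\overline{\omega(x)}w+\omega(x)/w$. A linear relation becomes

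$$\sum_jH_j(w)\exp\Big(\tfrac i2\big[\overline{\omega(z_j)}w+\omega(z_j)/w\big]\Big)=0 .$$

Each $H_j$ is a Laurent polynomial, which is zero only if the coefficients attached to $z_j$ are zero. The identity extends analytically to $w\ne0$. Let $w\to\infty$ along a ray on which the numbers $\operatorname{Re}(i\overline{\omega(z_j)}w)$ are distinct. If some $H_j$ were nonzero, one term would dominate all others, a contradiction. □

*Lemma 2: Let $P$ be a polynomial of degree at most $n$. For $0<\rho\le1$, there is $q_\rho\in L_2(\sigma)$ with $\|q_\rho\|_\sigma\le C\rho^{-n}$ and*

$$\int e_{\rho x}\,q_\rho\,d\sigma=\sum_{l\ge0}(-\rho^{-2}\Delta)^lP(x)+O(\rho^2).$$

*The remainder and its gradient are $O(\rho^2)$ on bounded sets of $x$. All bounds are uniform over bounded sets of $P$.*

*Proof:* By linearity, assume that $P$ is homogeneous of degree $n$. For a complex homogeneous polynomial $q$ of degree $n$, put

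$$P_s(x)=\frac1{s!}\int(i\langle\theta,x\rangle)^sq(\theta)\,d\sigma(\theta).$$

If $P_n=0$, then $q$ is orthogonal to all monomials of degree $n$, so $q=0$. Hence $q\mapsto P_n$ is a bijection, and we choose $q$ with $P_n=P$. Parity gives $P_s=0$ when $s-n$ is odd. Also $\Delta P_s=-P_{s-2}$, so $P_{n-2l}=(-\Delta)^lP$. Take $q_\rho=\rho^{-n}q$ and expand the exponential. □

*Lemma 3: Let $c,c'\in\mathcal C$ and $E=A_{c,\rho}a+A_{c',\rho}a'$. For paired centers $c_j,c'_l$,*

$$|a_j+a'_l|+\min(1,\rho|c_j-c'_l|)\,|a_j|\le C\min(1,\rho)^{1-2k}\|E\|_\sigma .$$

*The modulus of the coefficient of each unpaired center has the same bound. The constant depends only on $d,k,\delta,D$.*

*Proof:* Divide the centers into blocks, each a pair or an unpaired center. Points in different blocks are at least $\delta/2$ apart. Write a pair as $c'_l=z$ and $c_j=z+tv$, with $|v|=1$. For each of the finitely many block patterns, these parameters range over a compact set if we allow $0\le t\le\delta/2$ and retain the separation between blocks.

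Put $\chi_{s,v}=(e_{sv}-1)/\min(1,s)$ for $s>0$, and $\chi_{0,v}=i\langle\theta,v\rangle$. A pair contributes to $E$ the term

$$(a_j+a'_l)\,e_{\rho z}+a_j\min(1,\rho t)\,e_{\rho z}\chi_{\rho t,v}.$$

For $\rho$ bounded away from zero, it therefore suffices to bound from below the Gram matrix of the functions $e_{\rho z}$ and $e_{\rho z}\chi_{\rho t,v}$ from all blocks.

*Large $\rho$.* The Gram matrix of $(1,\chi_{s,v})$ does not depend on $v$. It is continuous and nonsingular for $s\ge0$ and has a nonsingular limit as $s\to\infty$. Thus the diagonal blocks are uniformly positive definite.

For $s\le1$, we have $\chi_{s,v}=\int_0^1i\langle\theta,v\rangle e_{bsv}\,db$, and for $s>1$, we have $\chi_{s,v}=e_{sv}-1$. Inner products between different blocks are therefore bounded by a constant times the supremum of the derivatives of $J(|x|)$ of order at most two on $|x|\ge\rho\delta/2-2$. They tend to zero uniformly as $\rho\to\infty$.

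*Intermediate $\rho$.* On a compact subinterval of $(0,\infty)$, the Gram matrix is continuous in all parameters and nonsingular by Lemma 1. Compactness gives the bound.

*Small $\rho$.* Attach to a single point $z$ the functional $u\mapsto u(z)$. Attach to a pair the functionals $u(z)$ and $[u(z+tv)-u(z)]/t$, the latter being $\partial_vu(z)$ at $t=0$. Call these $L_1,\dots,L_{2k}$. They depend continuously on the parameters. By Lemma 1 and compactness, there are uniformly bounded harmonic polynomials $P^1,\dots,P^{2k}$ of degree at most $2k-1$ with $L_sP^{s'}=\mathbf 1\{s=s'\}$.

Let $y$ list the coefficients of the single points and the numbers $a_j+a'_l$ and $ta_j$ for the pairs. If $u(x)=\int e_{\rho x}q\,d\sigma$, then $\int Eq\,d\sigma=\sum_sy_sL_su$. Applying Lemma 2 to each $P^s$ gives

$$|y|\le C\rho^{1-2k}\|E\|_\sigma+C\rho^2|y| .$$

For small $\rho$, the last term can be absorbed. Since $\min(1,\rho t)\le t$, the result follows. □

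#### 1) PROOF OF PROPOSITION 1

Harmonic polynomials have the mean value property, so Lemma 1 gives $m\le k-1$. The Laplacian maps $V_n(c)$ into the kernel of the evaluation map on $V_n(c)$. The rank of evaluation is therefore at most $\dim V_n(c)-\dim\Delta V_n(c)$, which is the dimension of the harmonic polynomials of degree at most $n$. Hence $m\ge n_0$.

Take $k$ linearly independent harmonic polynomials of degree at most $n_0$. Their evaluation determinant is a nonzero polynomial in $c$, so $m=n_0$ almost everywhere.

For collinear centers, restriction to the line shows that interpolation requires degree $k-1$. For a $t$-design, every $P\in V_t(c)$ satisfies $P(c_1)=(k-1)^{-1}\sum_{j\ge2}P(c_j)$, so evaluation is not onto. □

#### 2) PROOF OF PROPOSITION 2

Choose $P^j\in V_m(c)$ with $P^j(c_l)=\mathbf 1\{j=l\}$. All its iterated Laplacians vanish at the centers. The function $q_\rho$ of Lemma 2 therefore satisfies

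$$\int(A_{c,\rho}a)\,q_\rho\,d\sigma=a_j+O(\rho^2|a|).$$

Thus $|a|\le C\rho^{-m}\|A_{c,\rho}a\|_\sigma+C\rho^2|a|$, which proves the claim for small $\rho$. For the remaining $\rho$, choose $\delta,D$ with $c\in\mathcal C$, and apply Lemma 3 with $c'=c$ and $a'=0$. □

### B. PROOF OF THEOREM 1

*Lemma 4: Let $f\in\mathcal S_0$ and $h\le1$. Then*

$$\int_{1/h}^\infty|J(\rho r_0)||\Phi(\rho)|\rho^{d-1}d\rho\le Ch^{\alpha-\nu/2}. \tag{5}$$

*Suppose that $q_\rho$ is measurable in $\rho$ with $\|q_\rho\|_\sigma\le C$, and let*

$$w(x)=\kappa\int_1^{1/h}J(\rho r_0)\Big[\int e_{\rho x}q_\rho\,d\sigma\Big]\rho^{d-1}d\rho .$$

*Then, uniformly in the centers,*

$$\mathbb E|w(X_1)|^2\le Ch^{-\nu},\qquad\|w\|_\infty\le Ch^{-(d+\nu)/2}. \tag{6}$$

*Proof:* We have $J(\rho r_0)^2\rho^{d-1}\le C\rho^{\nu-1}$. This gives the bound on $\|w\|_\infty$, and it gives (5) by the Cauchy–Schwarz inequality. Taking $x_0=0$ and $h=1$ in (5), and using $|\Phi_j|\le1$, we obtain $\|g_{c,f}\|_\infty\le C$. The Plancherel identity now yields

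$$\mathbb E|w(X_1)|^2\le C\|w\|^2=C\kappa\int_1^{1/h}J(\rho r_0)^2\|q_\rho\|_\sigma^2\rho^{d-1}d\rho\le Ch^{-\nu}.$$

□

For the rest of this subsection, let $N$ be large enough that $2\tau\le1$.

*Lemma 5: For $f\in\mathcal S_p$, we have $|\mathbb E\hat f(x_0)-f(x_0)|\le C(h^{\alpha-\nu/2}+\tau^{d+p})$.*

*Proof:* Frequencies above $1/h$ are covered by (5). The remaining bias is

$$\kappa\int_0^{2\tau}\big[\zeta(\rho/\tau)-\mathbf 1_{[0,\tau)}(\rho)\big]J(\rho r_0)\Phi(\rho)\rho^{d-1}d\rho .$$

Each function $J(\rho r_0)\Phi_j(\rho)$ is the Fourier transform of a positive measure on the line with mass at most one and bounded $p$th absolute moment. The inequality $|e^{it}-\sum_{0\le l<p}(it)^l/l!|\le2|t|^p$ shows that this function is a polynomial of degree less than $p$ plus $O(\rho^p)$. For $p=0$, the polynomial is zero. By (3), the polynomial contributes nothing to the integral. The remainder contributes $O(\tau^{d+p})$. □

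*Lemma 6: For $f\in\mathcal S_p$ and $\tau=N^{-1/(2m+p)}$,*

$$\operatorname{Var}\hat f_j(x_0)\le C\Big(\frac{h^{-\nu}+\log^2N}N+\tau^{2(d+p)}\Big).$$

*Proof:* Put $q_\rho=\sum_l[G_c(\rho)^{-1}]_{jl}\,e_{-\rho c_l}$. Proposition 2 gives

$$\|q_\rho\|_\sigma^2=[G_c(\rho)^{-1}]_{jj}\le C\min(1,\rho)^{-2m}.$$

The estimator is the sample mean of $w_0+w_1$, the contributions of $\rho\le1$ and $\rho>1$. Lemma 4 bounds the second moment of $w_1$. With $\beta=m-d$, write

$$w_0(x)=\kappa\int_0^1K(\rho)\rho^{-\beta-1}U(\rho,x)\,d\rho,\qquad U(\rho,x)=J(\rho r_0)\int e_{\rho x}\,\rho^mq_\rho\,d\sigma .$$

By Cramer's rule, $\rho\mapsto q_\rho$ is meromorphic with values in $L_2(\sigma)$. The preceding bound shows that it has no pole on $(0,1]$ and a pole of order at most $m$ at zero. Thus $\rho^mq_\rho$ is smooth on $[0,1]$, and

$$|\partial_\rho^lU(\rho,x)|\le C_l\,s^l,\qquad s=1+|x|,\quad 0\le\rho\le1 .$$

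If $\beta\le0$, then $|w_0|\le C\log N$, which suffices.

Suppose that $\beta\ge1$. We always have $|w_0|\le C\tau^{-\beta}$. When $s\tau\le1/2$, split the integral at $1/s$. The part above $1/s$ is $O(s^\beta)$. Below $1/s$, expand

$$U(\rho,x)=\sum_{l<\beta}U_l(x)\rho^l+O((s\rho)^\beta),\qquad|U_l(x)|\le Cs^l .$$

The negative powers in (3) give

$$\int_0^{1/s}K(\rho)\rho^{l-\beta-1}d\rho=\frac{s^{\beta-l}}{l-\beta},\quad0\le l<\beta .$$

Integrating the remainder as well, we obtain $|w_0(x)|\le Cs^\beta\log(1/(s\tau))$ for $s\tau\le1/2$.

If $p<2\beta$, the two bounds imply $|w_0(x)|^2\le Cs^p\tau^{p-2\beta}$ for all $x$. If $p\ge2\beta$, they imply $|w_0(x)|^2\le Cs^p\log^2N$. Finally, $\mathbb E(1+|X_1|)^p\le C$ and $N^{-1}\tau^{p-2\beta}=\tau^{2(d+p)}$. □

#### 1) PROOF OF THEOREM 1

Combine Lemmas 5 and 6. The choice of $h$ gives $h^{2\alpha-\nu}=h^{-\nu}/N=N^{-(2\alpha-\nu)/(2\alpha)}$, and $\log^2N/N$ is of smaller order. □

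### C. PROOF OF THEOREM 2

We use Le Cam's method in the following form [17, Ch. 2]. Let $\mathbb P$ be the law of the sample at one parameter. Let $\mathbb P'$ be a finite mixture of such laws at parameters where a real functional differs from its first value by at least $t$. If $\chi^2(\mathbb P',\mathbb P)\le C$, the minimax squared risk for that functional is at least $t^2$ times a positive constant depending only on $C$. For two densities, $\chi^2(g',g)=O(1/N)$ is sufficient.

Let $\varphi$ be the density proportional to $(1+|x|^2)^{-d-p}$, and let $\varphi_L=L^{-d}\varphi(\cdot/L)$. Every partial derivative $\partial^n$ of order $n$ satisfies

$$|\partial^n\varphi_L(x-y)|\le C_nL^{-n}\varphi_L(x),\qquad\varphi_L(x-y)\ge C^{-1}\varphi_L(x), \tag{7}$$

for $L\ge1$ and bounded $y$. Fix $\varphi_*=\varphi_{L_0}$ with $L_0$ so large that $\|\Delta^{\alpha/2}\varphi_*\|\le Q/2$. Set $R_0=2\int|x|^p(\varphi+\varphi_*)$.

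*Lemma 7: The minimax risk is at least $C^{-1}N^{-2(d+p)/(2m+p)}$.*

*Proof:* By the definition of $m$, there is a nonzero real vector $(a_{j0})_j$ such that $\sum_ja_{j0}P(c_j)=0$ on $V_{m-1}(c)$. Among polynomials of degree less than $m$, this space is the common kernel of the functionals $\Delta^lP(c_j)$ with $0<2l<m$. Hence there are real numbers $a_{jl}$ such that

$$\Lambda u=\sum_j\sum_{0\le2l<m}a_{jl}\Delta^lu(c_j)$$

vanishes on all polynomials of degree less than $m$. In particular, $\sum_ja_{j0}=0$.

Define the radial functions $\xi_j=\sum_la_{jl}\Delta^l\varphi_L$. Then $\sum_j\int\xi_j=0$ and $|\xi_j|\le C\varphi_L$. Apply $\Lambda$ to $y\mapsto\varphi_L(x-y)$. Taylor's theorem and (7) give

$$\Big|\sum_j\xi_j(x-c_j)\Big|\le CL^{-m}\varphi_L(x). \tag{8}$$

Take $L=N^{1/(2m+p)}$ and $\lambda=L^{-p}/2$. Define

$$f_j=\frac{(1-\lambda)\varphi_*+\lambda\varphi_L}k,\qquad f'_j=f_j+b\lambda\xi_j,$$

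where $b>0$ is a constant for which $b|\xi_j|\le\varphi_L/k$. Both tuples are nonnegative and have total mass one. Their $p$th moments are at most $R_0$, and their Sobolev norms are at most $Q/2+o(1)$. They therefore belong to $\mathcal S_p$ for large $N$.

Since $g_{c,f}\ge C^{-1}\lambda\varphi_L$, inequality (8) implies

$$\chi^2(g_{c,f'},g_{c,f})\le C\lambda L^{-2m}\le C/N .$$

Moreover, $\xi_j(x_0)=L^{-d}(a_{j0}\varphi(0)+o(1))$. Some coordinate of the target thus changes by at least $C^{-1}L^{-d-p}$, and Le Cam's method applies. □

*Lemma 8: The minimax risk is at least $C^{-1}N^{-(2\alpha-\nu)/(2\alpha)}$.*

*Proof:* Take a smooth function $\psi:\mathbb R\to[0,1]$ supported on $[-1,1]$ and equal to one near zero. For small $h$, put

$$\psi_h(x)=h^{\alpha-\nu/2}\psi\big((|x|-r_0)/h\big),\qquad\mu=\int\psi_h .$$

The support has volume $O(h^\nu)$. Hence $\mu\le Ch^{\alpha+\nu/2}$ and $\|\partial^n\psi_h\|\le C_nh^{\alpha-n}$. Interpolation between integer orders gives $\|\Delta^{\alpha/2}\psi_h\|\le C$.

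Let $f_j=\varphi_*/k$ and $f'=(1-b\mu)f+(b\psi_h,0,\dots,0)$. For a small constant $b$ and small $h$, both tuples belong to $\mathcal S_p$. Since $g_{c,f}$ is bounded below on compact sets,

$$\chi^2(g_{c,f'},g_{c,f})\le C\|\psi_h\|^2\le Ch^{2\alpha}.$$

The first coordinate of the target changes by $bh^{\alpha-\nu/2}(1+o(1))$. Take $h=N^{-1/(2\alpha)}$. □

#### 1) PROOF OF THEOREM 2

The larger of the bounds in Lemmas 7 and 8 is at least half their sum. □

### D. PROOF OF THEOREM 3

Fix $c,c'\in\mathcal C_N$ and $j$. By Lemma 3, the functional

$$A_{c,\rho}a+A_{c',\rho}a'\longmapsto a_j+a'_{\pi(j)}$$

is well defined and has norm at most $C\min(1,\rho)^{1-2k}$. Represent it as $E\mapsto\int Eq_\rho\,d\sigma$, with $q_\rho$ in the span of the $e_{-\rho z}$ for the points $z$ of $c$ and $c'$. Then $\int e_{\rho x}q_\rho\,d\sigma$ is the interpolant $u_{j,\rho}(x)$ of (4). The function $q_\rho$ is continuous in $\rho$, and

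$$\|q_\rho\|_\sigma\le C\min(1,\rho)^{1-2k}. \tag{9}$$

Write $S_j(c,c')$ as the sample mean of $w=w_0+w_1$, again splitting at $\rho=1$. Let $\Xi_0$ and $\Xi_1$ be the largest absolute deviations of the corresponding sample means from their expectations, over all $j,c,c'$.

There are polynomially many choices of $j,c,c'$. Bernstein's inequality, a union bound, and (6) give

$$\mathbb E\,\Xi_1^2\le C\Big(\frac{h^{-\nu}\log N}N+\frac{h^{-d-\nu}\log^2N}{N^2}\Big)\le Ch^{2\alpha-\nu},$$

where we used $2\alpha>d$.

No union bound is needed at low frequencies. Let $W_\rho$ be the $L_2(\sigma)$ distance between the empirical and true characteristic functions on the sphere of radius $\rho$. Then $\mathbb EW_\rho^2\le1/N$, and (9) gives $\Xi_0\le C\int_\tau^1W_\rho\,\rho^{d-2k}d\rho$. By Minkowski's inequality,

$$(\mathbb E\,\Xi_0^2)^{1/2}\le CN^{-1/2}\int_\tau^1\rho^{d-2k}d\rho\le C(\tau^d+N^{-1/2}\log N).$$

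We turn to the expectations. For every $z$,

$$\int u_{j,\rho}(x)f_l(x-z)\,dx=\Phi_l(\rho)u_{j,\rho}(z).$$

Together with (4) and (5), this shows that $\int wg_{c,f}$ and $\int wg_{c',f}$ are within $C(\tau^d+h^{\alpha-\nu/2})$ of $f_j(x_0)$ and $f_{\pi(j)}(x_0)$, respectively.

Let $c^*\in\mathcal C_N$ be within $N^{-2}$ of the true configuration. By (9), the Lipschitz constant of $w$ is at most $C(\tau^{1-2k}+h^{-d-1})\le CN^{3/2}$. Replacing the true configuration by $c^*$ thus changes each expectation by at most $CN^{-1/2}$.

Sorting is a contraction in the maximum norm. Consequently, whenever $c=c^*$ or $c'=c^*$,

$$|S(c,c')^\downarrow_j-f(x_0)^\downarrow_j|\le B:=\Xi_0+\Xi_1+C(\tau^d+h^{\alpha-\nu/2}+N^{-1/2}).$$

Choosing $c=c^*$ in the minimum gives $\widehat T_j\le f(x_0)^\downarrow_j+B$. Choosing $c'=c^*$ in each maximum gives $\widehat T_j\ge f(x_0)_j^\downarrow-B$. Hence $\mathbb E\,\ell(\widehat T,f)\le k\,\mathbb EB^2$, which has the stated order. □

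### E. PROOF OF THEOREM 4

Use $\varphi_L,\varphi_*,\psi_h,\mu$ from Appendix C with $p=0$, and fix a unit vector $u$. The loss $\ell$ dominates the squared error in each sorted coordinate.

*Lemma 9: The minimax risk is at least $C^{-1}N^{-d/(2k-1)}$.*

*Proof:* Let $(t_0,\dots,t_{2k-1})=(0,1,\dots,2k-2,2k)$, and put

$$z_l=\tfrac12\delta t_lu,\qquad\lambda_l=\prod_{l'\ne l}(t_l-t_{l'})^{-1}.$$

These divided difference weights alternate in sign. They satisfy $\sum_l\lambda_lP(z_l)=0$ for every polynomial of degree at most $2k-2$. In particular, the sums of $|\lambda_l|$ over even and odd $l$ have a common value $s$.

The points with even indices form a configuration in $\mathcal C$, as do those with odd indices. In each configuration, place the component $|\lambda_l|\varphi_L/s$ at $z_l$. Both tuples belong to $\mathcal S_0$ for large $L$. By Taylor's theorem and (7), the two mixture densities differ by at most $CL^{1-2k}\varphi_L$, and both are at least $C^{-1}\varphi_L$. Their $\chi^2$ divergence is therefore $O(1/N)$ for $L=N^{1/(4k-2)}$.

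Finally,

$$(2k)!\,|\lambda_l|=(2k-1-l)\binom{2k}l\ge3\quad(l\le2k-2),\qquad(2k)!\,|\lambda_{2k-1}|=1 .$$

Thus the two values of $\min_jf_j(x_0)$ differ by at least $C^{-1}L^{-d}$. □

*Lemma 10: The minimax risk is at least $C^{-1}(\log N/N)^{(2\alpha-\nu)/(2\alpha)}$.*

*Proof:* Let $h^{2\alpha}=\log N/N$. Put $s_0=\min(\delta,r_0)$ if $r_0>0$, and $s_0=\delta$ otherwise. Fix $c_j=(j-1)\delta u$ for $j\ge2$. Let $c_1=-su$, where $s$ ranges over the multiples of $\sqrt h$ in $[0,s_0]$. There are $n_h\ge s_0h^{-1/2}$ such configurations, all in $\mathcal C$.

The tuple $(0,\varphi_*,0,\dots,0)$ gives a density $g_*$ that does not depend on $s$. For a small constant $b$ and large $N$, the tuple $(b\psi_h,(1-b\mu)\varphi_*,0,\dots,0)$ also belongs to $\mathcal S_0$. Denote its mixture density by $g_s$. The second largest coordinate of the target is zero for the first tuple and $bh^{\alpha-\nu/2}$ for the second. We have

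$$\int\frac{g_sg_{s'}}{g_*}=1-b^2\mu^2+b^2\int\frac{\psi_h(x+su)\psi_h(x+s'u)}{g_*(x)}\,dx. \tag{10}$$

For $s=s'$, the last integral is at most $Ch^{2\alpha}$. For $s\ne s'$ and $r_0=0$, it vanishes when $h$ is small.

Suppose that $s\ne s'$ and $r_0>0$. On the intersection of the two supports, the squared distances to the two centers differ by at most $4r_0h$. The coordinate $\langle x,u\rangle$ therefore lies within $2r_0\sqrt h$ of $-(s+s')/2$. Given this coordinate, the squared norm of the orthogonal part of $x$ lies in an interval of length $4r_0h$. This interval is contained in $[r_0^2/4,4r_0^2]$ for small $h$, because $|s-s'|\le r_0$. The intersection thus has volume $O(h^{3/2})$, and the last integral in (10) is $O(h^{2\alpha+1/2})$.

Let $\mathbb P'$ be the uniform mixture of the sample laws under the $g_s$, and let $\mathbb P$ be the sample law under $g_*$. Then

$$1+\chi^2(\mathbb P',\mathbb P)=\frac1{n_h^2}\sum_{s,s'}\Big(\int\frac{g_sg_{s'}}{g_*}\Big)^N\le\frac{N^{Cb^2}}{n_h}+\exp(C\sqrt h\log N).$$

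This is bounded if $Cb^2<1/(4\alpha)$, and Le Cam's method applies. □

#### 1) PROOF OF THEOREM 4

Combine Lemmas 9 and 10. □

### F. PROOF OF THEOREM 5

Relabel $\hat c$ so as to minimize $\varepsilon=\max_j|\hat c_j-c_j|$. This only permutes the coordinates of $\tilde f(x_0)$. For $n=1,2$, let

$$W_{n,\rho}=\|\widehat\Psi_n(\rho\,\cdot)-A_{c,\rho}\Phi(\rho)\|_\sigma,\qquad\text{so that}\quad\mathbb EW_{n,\rho}^2\le C/N .$$

*Lemma 11: Uniformly over $f\in\mathcal S_0(\eta)$, we have $\mathbb E\varepsilon^2\le C/N$.*

*Proof:* The mass condition and the Cauchy–Schwarz inequality bound $\|f_j\|^2$ below by a positive constant. In the Plancherel identity, frequencies below $\rho_0$ contribute at most $\kappa\rho_0^d/d$, and those above $\rho_1$ contribute at most $Q^2\rho_1^{-2\alpha}$. Hence there is a fixed interval $I=[\rho_0,\rho_1]\subset(0,\infty)$ with $\int_I\Phi_j^2\,d\rho\ge C^{-1}$ for every $j$.

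Let $\hat a(\rho)$ be the coefficient vector fitted at $\hat c$ from the first half of the sample. Put $E_\rho=A_{c,\rho}\Phi(\rho)-A_{\hat c,\rho}\hat a(\rho)$. The minimizing property gives

$$\int_0^\infty\|E_\rho\|_\sigma^2e^{-\rho}d\rho\le4\int_0^\infty W_{1,\rho}^2e^{-\rho}d\rho .$$

Let $t_j=\min_l|c_j-\hat c_l|\le2D$. Whether or not $c_j$ is paired, Lemma 3 gives $t_j|\Phi_j(\rho)|\le C\|E_\rho\|_\sigma$ on $I$. Squaring and integrating yields $\mathbb Et_j^2\le C/N$.

If all $t_j<\delta/2$, the pairing is a bijection and $\varepsilon=\max_jt_j$. Otherwise, $\varepsilon\le2D\le(4D/\delta)\max_jt_j$. □

#### 1) PROOF OF THEOREM 5

Write $A=A_{c,\rho}$ and $\widehat A=A_{\hat c,\rho}$. The operator norm of $A-\widehat A$ is at most $C\rho\varepsilon$.

For $\rho\le1$, the vector $\Phi(\rho)$ belongs to $[-1,1]^k$. The minimizing property of $\widetilde\Phi(\rho)$ therefore gives

$$\|A(\widetilde\Phi-\Phi)\|_\sigma\le2W_{2,\rho}+C\varepsilon .$$

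Apply Proposition 2 at the true configuration, together with Lemma 11. Since both vectors are bounded,

$$\big(\mathbb E|\widetilde\Phi(\rho)-\Phi(\rho)|^2\big)^{1/2}\le C\min(1,\rho^{-m}N^{-1/2}).$$

By Minkowski's inequality, these frequencies contribute at most

$$C\int_0^1\min(1,\rho^{-m}N^{-1/2})\rho^{d-1}d\rho\le C\big(N^{-d/(2m)}+N^{-1/2}\log N\big)$$

to the root mean squared error.

For $\rho>1$, condition on the first half of the sample. Then $\widetilde\Phi=\widehat A^+\widehat\Psi_2(\rho\,\cdot)$, where $\widehat A^+=G_{\hat c}(\rho)^{-1}\widehat A^*$. By Lemma 3, $\widehat A^+$ is bounded uniformly in $\hat c\in\mathcal C$ and $\rho>1$. The conditional variance of this part of the estimator is at most $Ch^{-\nu}/N$ by (6).

The conditional bias of $\widetilde\Phi$ is $\widehat A^+(A-\widehat A)\Phi$. Since $\alpha>1$, its contribution is at most

$$C\varepsilon\int_1^{1/h}|J(\rho r_0)||\Phi(\rho)|\rho^d\,d\rho\le C\varepsilon\Big(\int_1^{1/h}\rho^{\nu+1-2\alpha}d\rho\Big)^{1/2}\le C\varepsilon h^{-\nu/2}.$$

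Lemma 11 and (5) complete the proof of the upper bound.

For the lower bound, consider the tuples in Lemmas 7 and 8 with $p=0$. Every component is at least $\varphi_*/(2k)$ for large $N$, so they belong to $\mathcal S_0(\eta)$ for small $\eta$. In each pair, all coordinates of $f(x_0)$ are equal. Sorting therefore does not reduce the separation between $f(x_0)$ and $f'(x_0)$, and both lower bounds hold for $\ell$ with $c$ known. □
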